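\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Existence of Dual Certificates in Semidefinite Problems\\ from a Single Separating Hyperplane}
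\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimizer of a semidefinite program need not have a dual certificate. Hand showed that a rank-one minimizer does have one whenever the measurements satisfy a completeness condition. We give a short proof of his theorem. The idea is to replace the constraint $\X\succeq0$ by $\X+\bP\succeq0$, where $\bP$ projects onto directions that every feasible matrix annihilates. One separating hyperplane then produces the certificate. The proof uses no closedness criterion, subdifferential calculus, facial reduction, or prior duality theorem, and it applies to minimizers of any rank.
\end{abstract}

\section{Introduction}

Let $\X_0$ be a minimizer of the semidefinite program
\begin{equation}\label{problem}
\min f(\X)\ \text{ subject to }\ \X\succeq0,\ \A(\X)=\bb .
\end{equation}
Here $\X$ ranges over the space $\Sn$ of real symmetric $n\times n$ matrices, and $f:\Sn\to\R$ is convex and continuous. The measurements are $\A(\X)_i=\ip{\bA_i}{\X}$ for given $\bA_1,\dots,\bA_m\in\Sn$, so that $\A^*\bl=\sum_i\lambda_i\bA_i$.

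Programs of this kind arise as relaxations of signal recovery problems, such as phase retrieval \cite{CSV}, where the desired solution is $\X_0=\x_0\x_0^t$. Their analysis often rests on constructing a dual certificate, so one would like to know beforehand that a certificate exists. Hand \cite{Hand} gave a condition on $\A$ that guarantees this for rank-one $\X_0$. The purpose of this paper is to prove his theorem simply.

\subsection{Dual Certificates and Strong Duality}

We keep the conventions of \cite{Hand}. The dual of \eqref{problem} is
\begin{equation}\label{dual}
\sup_{\bl,\ \Q\preceq0}\ \inf_{\X}\Lag(\X,\bl,\Q),\qquad
\Lag(\X,\bl,\Q)=f(\X)+\ip{\bl}{\A(\X)-\bb}+\ip{\Q}{\X}.
\end{equation}
\emph{Strong duality} means that this supremum is attained and equals the optimal value of \eqref{problem}. A \emph{dual certificate} at a feasible $\X_0$ is a pair $(\bl,\Q)$ with
\[
\A^*\bl+\Q\in-\partial f(\X_0),\qquad \Q\preceq0,\qquad \Q\perp\X_0 .
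\]
Thus a certificate exists exactly when $-\partial f(\X_0)$ meets the convex cone
\[
S=\{\A^*\bl+\Q \mid \bl\in\R^m,\ \Q\preceq0,\ \Q\perp\X_0\}.
\]
The following fact is classical.

\begin{theorem}\label{thm:background}
If a feasible $\X_0$ has a dual certificate, then strong duality holds.
\end{theorem}

\subsection{Dual Certificates May Not Exist}

Write $\y\otimes\q=\y\q^t+\q\y^t$. In a standard example, $n=2$, the only measurement is $X_{22}=0$, and $f(\X)=-2X_{12}$. Every feasible matrix has $X_{12}=0$, so $\X_0=\e_1\e_1^t$ is a minimizer. But $S$ consists of the multiples of $\e_2\e_2^t$, while $-\partial f(\X_0)=\{\e_1\otimes\e_2\}$. Hence no certificate exists.

The obstruction is a measurement matrix that lies in
\[
K=\{\bA\in\range(\A^*) \mid \bA\succeq0,\ \bA\perp\X_0\}.
\]
If $\bA\in K$ and $\X$ is feasible, then $\ip{\bA}{\X}=\ip{\bA}{\X_0}=0$. Both matrices are positive-semidefinite, so $\X\bA=0$. Consequently,
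\begin{equation}\label{implied}
\ip{\y\otimes\q}{\X}=0\quad\text{for all feasible }\X,\ \y\in\R^n,\ \bA\in K,\ \q\in\range(\bA).
\end{equation}
As the example shows, these implied measurements can be missing from $S$.

\subsection{Main Results}

\subsubsection{Existence under the completeness condition}

Following \cite{Hand}, we call $\A$ \emph{complete at} $\X_0$ if none of them is missing:
\begin{equation}\label{complete}
\y\otimes\q\in S\quad\text{for all }\y\in\R^n,\ \bA\in K,\ \q\in\range(\bA).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\X_0$, of any rank, minimizes \eqref{problem} and that $\A$ is complete at $\X_0$. Then $\X_0$ has a dual certificate, and strong duality holds.
\end{theorem}

The case $\X_0=\x_0\x_0^t$ is the main theorem of \cite{Hand}, numbered Theorem 4 there. That paper leaves the case of higher rank open.

\subsubsection{Completion and weak necessity}

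Hand's two companion results also hold in every rank, with essentially his arguments.

\begin{corollary}\label{cor:completion}
Any minimizer $\X_0$ of \eqref{problem} has a dual certificate after finitely many linear measurements are appended, none of which changes the feasible set.
\end{corollary}

\begin{corollary}\label{cor:necessity}
Let $\X_0$ be feasible. Then $\A$ is complete at $\X_0$ if and only if $\X_0$ has a dual certificate for every convex continuous $f$ that it minimizes over the feasible set.
\end{corollary}

\subsection{Discussion}

The proof in \cite{Hand} uses the Moreau--Rockafellar theorem to reduce the problem to showing that $S$ is the normal cone of the feasible set at $\X_0$. That step takes four lemmas. Two show that $S$ is closed, one describes the positive-semidefinite perturbations of a rank-one matrix, and the remaining one builds a feasible direction from a finite family of separating hyperplanes.

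The other established approach to programs without a strictly feasible point is the facial reduction of Borwein and Wolkowicz \cite{BW}, surveyed in \cite{DW}. One identifies the minimal face of the cone containing the feasible set and applies Slater's theorem on that face. The resulting multiplier must then be carried back to the original program; see \cite{PP} for this last step. Theorem \ref{thm:main}, including the case of higher rank, can also be reached in this way. The closest results of this type are due to Pataki \cite{Pat1,Pat2}, who characterized the linear matrix inequalities that have strong duality for every linear objective. His short proof \cite{Pat2} uses a slack of maximum rank, normal forms, and two applications of duality under Slater's condition.

Our proof works with the full semidefinite cone and never has to find a strictly feasible point or a minimal face. Let $\bP$ project onto the span of the ranges of the matrices in $K$. Once the measurements \eqref{implied} are imposed, the constraint $\X\succeq0$ is equivalent to $\X+\bP\succeq0$. The second form has an advantage: complementary slackness forces its multiplier $\Q$ to satisfy $\Q\bP=0$. On the other hand, the multiplier of a degenerate separating hyperplane would have its range inside that of $\bP$. So the hyperplane cannot be degenerate, and its coefficients give the certificate.

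The ingredients have precedents. Placing a multiplier on the objective goes back to John \cite{John}, and showing that it is nonzero is the usual way to prove Slater's theorem \cite[Section 5.3.2]{BV}. Regularization through the linear constraints is studied by Tun\c{c}el and Wolkowicz \cite{TW}, as well as in \cite{Hand}. Adding the projector onto a known kernel is a familiar device for graph Laplacians. Our contribution is to use this shift so that one separation does all the work.

\subsection{Organization of this paper}

Section \ref{sec:notation} fixes notation and states the two standard facts that we use. Section \ref{sec:background} proves Theorem \ref{thm:background}. Section \ref{sec:proofs} proves Theorem \ref{thm:main} and its corollaries.

\subsection{Notation}\label{sec:notation}

For $\X,\Y\in\Sn$, we set $\ip{\X}{\Y}=\tr(\X\Y)$, with associated norm $\|\cdot\|_{\mathrm F}$ and orthogonality relation $\perp$. Note that $\ip{\X}{\y\otimes\q}=2\y^t\X\q$. The subdifferential $\partial f(\X_0)$ is the set of $\Y\in\Sn$ such that $f(\X_0+\D)-f(\X_0)\ge\ip{\Y}{\D}$ for all $\D\in\Sn$. We use the following facts.

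\begin{enumerate}
\item[(a)] If $\bA,\B\succeq0$, then $\ip{\bA}{\B}\ge0$, and equality implies $\bA\B=0$. Indeed, $\ip{\bA}{\B}=\|\bA^{1/2}\B^{1/2}\|_{\mathrm F}^2$.
\item[(b)] In a finite-dimensional real vector space, if a nonempty open convex set is disjoint from a linear subspace, then some linear functional is positive on the set and zero on the subspace \cite[Theorem 11.2]{Rock}.
\end{enumerate}

\section{Proof of Background Theorem \ref{thm:background}}\label{sec:background}

\begin{proof}
Every $(\bl,\Q)$ with $\Q\preceq0$ satisfies $\Lag(\X_0,\bl,\Q)\le f(\X_0)$, so the value of \eqref{dual} is at most $f(\X_0)$. If $(\bl,\Q)$ is a dual certificate, then for all $\X$,
\[
\Lag(\X,\bl,\Q)=f(\X)+\ip{\A^*\bl+\Q}{\X-\X_0}\ge f(\X_0).
\]
Hence the certificate attains the value $f(\X_0)$ in \eqref{dual}. For feasible $\X$ we also have $f(\X)\ge\Lag(\X,\bl,\Q)$, so $f(\X_0)$ is the value of \eqref{problem}.
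\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\bP$ be the orthogonal projector onto the span of the ranges of the matrices in $K$. By (a), $\X_0\bP=0$. Let $W\subset\Sn$ be the span of the $\bA_i$ and of the matrices $\y\otimes\q$ in \eqref{complete}. By completeness, the convex cone $S$ contains each of these matrices and its negative. Hence $W\subset S$.

\medskip\noindent\emph{Shifting the constraint.}
If $\D\perp W$, then $\A(\D)=0$ and $\D\bP=0$. Thus $\X=\X_0+\D$ satisfies $\A(\X)=\bb$ and
\[
\X=(\I-\bP)(\X+\bP)(\I-\bP).
\]
If moreover $\X+\bP\succeq0$, then $\X$ is feasible, and so $f(\X)\ge f(\X_0)$. Therefore the subspace $\{(\D,\D,0)\mid\D\perp W\}$ of $\Sn\times\Sn\times\R$ is disjoint from the nonempty open convex set
\[
\{(\D,\E,t)\mid t>f(\X_0+\D)-f(\X_0),\ \ \X_0+\bP+\E\succ0\}.
\]

\noindent\emph{Separating.}
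By (b) and continuity, there is a nonzero $(\Y,\Q,\mu)\in\Sn\times\Sn\times\R$ such that $\Y-\Q\in W$ and
\[
\ip{\Y}{\D}-\ip{\Q}{\E}+\mu t\ge0
\quad\text{whenever}\quad t\ge f(\X_0+\D)-f(\X_0),\ \ \X_0+\bP+\E\succeq0 .
\]
The triple $(0,0,1)$ gives $\mu\ge0$. The triples $(0,\E,0)$ with $\E\succeq0$ give $\Q\preceq0$. The triple $(0,-\X_0-\bP,0)$ gives $\ip{\Q}{\X_0}+\ip{\Q}{\bP}\ge0$, so by (a), $\Q\perp\X_0$ and $\Q\bP=0$. Taking $\E=0$ gives
\begin{equation}\label{subgradient}
\mu\bigl(f(\X_0+\D)-f(\X_0)\bigr)\ge\ip{-\Y}{\D}\quad\text{for all }\D\in\Sn .
\end{equation}
Finally, since $\Y-\Q\in W\subset S$, we may write
\[
\Y=\A^*\bl+\Q+\Q'\quad\text{with}\quad\Q'\preceq0,\ \ \Q'\perp\X_0 .
\]

\noindent\emph{Excluding $\mu=0$.}
If $\mu=0$, then \eqref{subgradient} forces $\Y=0$, so the matrix $\A^*\bl=-(\Q+\Q')$ belongs to $K$. Its range then lies in that of $\bP$. Since $\Q\bP=0$, we obtain
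\[
0=\ip{\Q}{\Q+\Q'}\ge\|\Q\|_{\mathrm F}^2,
\]
where the inequality is (a). This makes $(\Y,\Q,\mu)$ zero, a contradiction.

Hence $\mu>0$, and we may rescale so that $\mu=1$. Now \eqref{subgradient} says that $\Y\in-\partial f(\X_0)$, so $(\bl,\Q+\Q')$ is a dual certificate. Strong duality follows from Theorem \ref{thm:background}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:completion} and \ref{cor:necessity}}

\begin{proof}[Proof of Corollary \ref{cor:completion}]
If some $\y\otimes\q$ violates \eqref{complete}, append the measurement $\ip{\y\otimes\q}{\X}=0$. By \eqref{implied}, the feasible set stays the same. The dimension of $\range(\A^*)$ increases, because $\y\otimes\q\notin S\supset\range(\A^*)$. After at most $n(n+1)/2$ such steps the measurements are complete, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:necessity}]
One direction is Theorem \ref{thm:main}. For the other, suppose that $\y\otimes\q$ violates \eqref{complete}, and put $f(\X)=-\ip{\y\otimes\q}{\X}$. By \eqref{implied}, $f$ vanishes on the feasible set, so $\X_0$ is a minimizer. Yet $-\partial f(\X_0)=\{\y\otimes\q\}$ does not meet $S$.
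\end{proof}

\end{document}
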